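# Regular Score Offsets Characterize Rectifiable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer between diffusion models relies on a cancellation: the pooled and target scores can both blow up as the noise vanishes while their difference, the offset, stays regular. For which data distributions does this happen? We answer this question for arbitrary probability measures on $\mathbb R^d$, measuring regularity by the time integral of the squared Jacobian of the offset along the sampling path. For a generic smooth density ratio, this energy is finite exactly when the offset stays bounded and the path ends in the rectifiable part of the pooled law, the part that has a density on countably many Lipschitz graphs. We assume no dimension, density bound, doubling property or support condition. On the rectifiable part, boundedness can be secured by discarding arbitrarily little mass. Regularity of offsets therefore characterizes a measure-theoretic form of the manifold hypothesis. The proof gives a new rectifiability criterion by martingale methods. A companion energy controls a Gaussian sampler with no lower time cutoff, and yields total-variation convergence for singular data.

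## 1 Introduction

A diffusion model generates data by following the scores of noised versions of the data law (Ho et al., 2020; Song et al., 2021). When the law is concentrated on a low-dimensional set, these scores diverge as the noise vanishes. Guidance and transfer methods keep a pooled score fixed and learn only the offset
$$\Delta_t=\nabla\log q_t-\nabla\log p_t$$
between the noised target density $q_t$ and the noised pooled density $p_t$ (Dhariwal and Nichol, 2021; Ouyang et al., 2024). The hope is that the singular parts of the two scores cancel.

Yang and Madrid Padilla (2026) build a statistical theory of transfer on this cancellation. They prove that the offset is bounded when the pooled law has a density on a cube, bounded above and below, and the density ratio is Lipschitz. They bound its derivatives when the density and ratio are also smooth and the ratio is constant near the boundary. These sufficient conditions exclude data on manifolds, where cancellation matters most. They also leave open what a regular offset requires of the data.

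We determine the requirement for one square-integrable derivative. Proposition 1 shows that this level of regularity is critical, since every law comes within a logarithm of it. Theorem 1 identifies when the denoiser attains it, and Theorem 2 does the same for offsets. Theorem 3 turns this regularity into a sampling guarantee. Our contributions are as follows.

- **Regular offsets force manifold structure.** Suppose the offset of one generic target has finite energy along the sampling path. Then the pooled law is carried by countably many Lipschitz graphs and has a density with respect to their volume measures. The integer dimensions, tangent planes and densities are all conclusions.

- **An exact converse.** At rectifiable points, finite energy is equivalent to boundedness along the path. Both hold for bounded densities on Lipschitz graphs, with no lower bound, smoothness, curvature or boundary condition. The offset then converges to the tangential gradient of the log-ratio.

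- **Generation without a time cutoff.** The energy of the denoiser bounds the error of a moment-matched Gaussian sampler, uniformly in the number of steps and with dimension-free constants. This gives total-variation convergence to the data law itself, even when that law is singular.

## 2 Related work

**Offsets and guidance.** Ouyang et al. (2024) express transfer through the posterior mean of a density ratio. Xie et al. (2026) estimate score differences by Sobolev regularization above an early-stopping time. Suchkov (2026) gives noise-dependent derivative bounds for the guidance potential, and arXiv:2612.37978 gives distribution-free regularity bounds for the noise predictor. The closest results are Propositions 1 and 2 of Yang and Madrid Padilla (2026). Their conclusions are uniform in space, under much stronger assumptions than ours. Approximating an offset by the denoiser Jacobian applied to a gradient is the idea behind the method of Chung et al. (2023).

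**Diffusion models and low-dimensional data.** Pidstrigach (2022), De Bortoli (2022) and Stanczuk et al. (2024) derive consequences of low-dimensional support. We also prove an implication in the other direction. Wu and Verdú (2011) study the mean of the denoiser derivative on the line, and show that it oscillates for the Cantor law. Our equations for the posterior are those of stochastic localization (Eldan, 2013), whose connection with diffusion models is developed by Montanari (2023) and Benton et al. (2024). Covariance matching in reverse steps appears in Bao et al. (2022), and Li et al. (2023) obtain accelerated rates from covariance information under early stopping.

**Square functions and rectifiability.** Square-function criteria go back to Dorronsoro (1985), Jones (1990) and David and Semmes (1991). For a prescribed dimension, Azzam and Tolsa (2015), Tolsa and Toro (2015) and Edelen et al. (2016) prove rectifiability under assumptions on densities. Azzam et al. (2020) assume pointwise doubling. Dąbrowski (2021) needs neither assumption, but uses the full Wasserstein distance to flat measures at every scale. Criteria based on the Gaussian kernel were obtained for doubling weights by Fefferman et al. (1991) and for Ahlfors-regular measures by Chousionis et al. (2016).

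Our criterion uses only third derivatives of $\log p_t$ along a Brownian path. It applies to every probability measure and does not mention a dimension. We know of no earlier criterion with these properties. Our proof of absolute continuity is a Bellman-function argument in the spirit of the square-function method of Kenig et al. (2000). Our estimate for graphs follows the Fourier proof of Dorronsoro's inequality in $L^2$.

## 3 Methodology

This section defines the offsets, their energies and the geometric class that we characterize.

### 3.1 Pooled laws and score offsets

Let $P$ be any Borel probability measure on $\mathbb R^d$. Take $X\sim P$ and an independent Brownian motion $B$, and put
$$Y_t=X+B_t,\qquad 0<t\le1 .$$
Read backwards, $Y$ is the path of the exact diffusion sampler. An Ornstein–Uhlenbeck process with schedule bounded above and below reduces to this one by a rescaling and a time change, neither of which affects the finiteness of the energies below.

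Write $p_t$ for the density of $Y_t$ and $s_t=\nabla\log p_t$ for its score. The denoiser is
$$D_t(y)=\mathbb E[X\mid Y_t=y]=y+t\,s_t(y).$$

A function $h:\mathbb R^d\to(0,\infty)$ is an *admissible ratio* if $\int h\,dP=1$, $\log h$ is bounded, and $\nabla h$ is bounded and $\alpha$-Hölder for some $\alpha\in(0,1]$. The target law $hP$ has offset
$$\Delta^h_t(y)=\nabla\log\mathbb E[h(X)\mid Y_t=y].$$
Since $hP$ and $P$ are equivalent, "almost surely" has the same meaning for pooled and target paths.

### 3.2 Energies along the sampling path

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. The *offset energy* and *denoiser energy* are the random variables
$$\mathcal E_h=\int_0^1|\nabla\Delta^h_t(Y_t)|^2\,dt,\qquad \mathcal E^P=\int_0^1|\nabla^2D_t(Y_t)|^2\,dt .$$

We also use logarithmic time $u\ge0$, always with $t=e^{-u}$ and $r=\sqrt t$. Set
$$a_u=D_t(Y_t),\qquad J_u=\nabla D_t(Y_t),\qquad K_u=r\,\nabla^2D_t(Y_t).$$
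The matrix $J_u\succeq0$ is the posterior covariance of $X/r$, and $K_u$ is its third central moment. In these variables $\mathcal E^P=\int_0^\infty|K_u|^2du$. We write $K[w]$ for the contraction of $K$ with a vector $w$.

### 3.3 Rectifiable laws

A *Lipschitz $k$-graph* is a set $\{v+\phi(v):v\in V\}$, where $V$ is a $k$-dimensional subspace and $\phi:V\to V^\perp$ is Lipschitz. It is a point when $k=0$ and all of $\mathbb R^d$ when $k=d$. Let $\mathcal H^k$ denote Hausdorff measure.

**Definition 1 (Rectifiable part).** A Borel set $E$ is a *piece* of $P$ if, for some $k\in\{0,\dots,d\}$, it lies in a Lipschitz $k$-graph and $P|_E\ll\mathcal H^k$. The set $\operatorname{Rect}(P)$ is a countable union of pieces with the largest possible $P$-measure. The law $P$ is *rectifiable* if $P(\operatorname{Rect}(P))=1$.

The set $\operatorname{Rect}(P)$ is unique up to null sets, and different pieces may have different dimensions. At almost every point $x$ of a piece, the graph has a tangent plane $T_x$, which is almost everywhere independent of the choice of piece (Mattila, 1995). We write $\Pi_V$ for the orthogonal projection onto $V$.

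## 4 Theory

We first reduce offsets to the processes $J$ and $K$. We then characterize finite denoiser energy and deduce the results on offsets and sampling.

### 4.1 Bounds for every pooled law

**Proposition 1 (Reduction to posterior moments).** Let $P$ be arbitrary and $h$ admissible. For $0<t\le1$ and $p\ge1$,
$$\mathbb E|\Delta_t^h(Y_t)|^p\le C_p,\qquad \mathbb E|\nabla\Delta^h_t(Y_t)|^2\le C/t,$$
with constants depending only on $d$, $p$ and $h$. Almost surely,
$$\mathcal E_h<\infty\iff\int_0^\infty|K_u[\nabla h(X)]|^2du<\infty,\tag{1}$$
$$\sup_{t\le1}|\Delta^h_t(Y_t)|<\infty\iff\sup_{u\ge0}|J_u\nabla h(X)|<\infty .\tag{2}$$

*Proof idea.* Derivatives of the posterior mean of $h$ are joint cumulants of $h(X)$ and $X$. We expand $h$ to first order and bound the remainder by Gaussian moments.

The expected offset energy above a cutoff $\underline T$ is thus $O(\log(1/\underline T))$ for every law. With an extra weight $t^\varepsilon$, the energy is always finite. The unweighted energy is the point on this scale at which the geometry of the data starts to matter.

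### 4.2 Finite energy and rectifiability

**Theorem 1 (Characterization of finite energy).** For every Borel probability measure $P$ on $\mathbb R^d$, almost surely,
$$\mathcal E^P<\infty\quad\iff\quad X\in\operatorname{Rect}(P)\ \text{ and }\ \sup_{u\ge0}|J_u|<\infty .$$
On this event, $J_u\to\Pi_{T_X}$ as $u\to\infty$.

*Proof idea.* For a Brownian motion $W$,
$$dJ=K\,dW+(J-J^2)\,du .$$
The energy is the total quadratic variation of $J$. When it is finite, $J$ converges to a zero of the drift, which is a projection. Two nearby data points can produce the same noisy observation, so they lie close to a common plane. This gives Lipschitz graphs. A bounded Bellman function then shows that the path cannot end in a set of zero volume on such a graph. For the converse, we estimate the energy of one reference law on each graph and transfer the estimate by a change of measure. Appendices B and C give the details.

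The boundedness condition cannot be omitted, as Example 3 shows. It is automatic in the usual data models.

**Proposition 2 (A local sufficient condition).** Suppose that the restriction of $P$ to an open set $O$ has a bounded density with respect to $\mathcal H^k$ on a Lipschitz $k$-graph. Then $\mathcal E^P<\infty$ almost surely on $\{X\in O\}$.

This covers every bounded density on $\mathbb R^d$ and every bounded density on an embedded $C^1$ submanifold. It also covers finite mixtures of such laws on closed submanifolds, of any dimensions, whose pairwise intersections carry no mass.

**Corollary 1 (A criterion for the manifold hypothesis).** A law $P$ is rectifiable if and only if, for every $\varepsilon\in(0,1)$, there is a compact set $E$ with $P(E)>1-\varepsilon$ such that $P(\cdot\mid E)$ has almost surely finite denoiser energy.

### 4.3 Small-time regularity of the offset

**Theorem 2 (Characterization of regular offsets).** Let $P$ be any pooled law.

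(a) For every admissible $h$, almost surely on $\{\mathcal E^P<\infty\}$,
$$\mathcal E_h<\infty,\qquad \lim_{t\to0}\Delta_t^h(Y_t)=\Pi_{T_X}\nabla\log h(X).$$

(b) Let $h_1,\dots,h_L$ be admissible. Almost surely on the event that the vectors $\nabla h_\ell(X)$ span $\mathbb R^d$,
$$\max_\ell\mathcal E_{h_\ell}<\infty\quad\iff\quad X\in\operatorname{Rect}(P)\ \text{ and }\ \max_\ell\sup_{t\le1}|\Delta_t^{h_\ell}(Y_t)|<\infty .\tag{3}$$

(c) One generic target suffices. Given an admissible $h$, let $h_b(x)\propto h(x)\exp(\sum_ib_i\tanh x_i)$. For Lebesgue-almost every $b\in\mathbb R^d$, the equivalence (3) holds almost surely for the single ratio $h_b$.

*Proof idea.* By Proposition 1, an offset tests $J$ and $K$ in one direction. The directions that pass either test form a subspace, so a spanning family or a generic direction detects failure. Theorem 1 then applies.

At a point of dimension $k<d$, part (a) is a strong cancellation. The pooled score satisfies $|\nabla s_t(Y_t)|^2\sim(d-k)/t^2$, while the corresponding quantity for the offset is integrable.

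Parts (b) and (c) limit how far the theory of Yang and Madrid Padilla (2026) can extend. Their Assumption 2 makes the offset Lipschitz on bounded sets with constant $\operatorname{polylog}(1/t)$, and so implies finite energy. For spanning or generic targets, it can therefore hold only if the pooled law is rectifiable.

### 4.4 Accuracy of generation at zero noise

Let $Q$ be a target law, with noised densities $q_t$ and denoiser $D^Q_t$. Fix $0<\delta\le1$, and put $c=e^{-\delta}$ and $t_n=c^n$. The Gaussian sampler that matches the first two moments of each reverse step is
$$\widehat Y_{n+1}\mid\widehat Y_n=y\ \sim\ N\Big(cy+(1-c)D^Q_{t_n}(y),\ \ t_n(1-c)\big[cI+(1-c)\nabla D^Q_{t_n}(y)\big]\Big).\tag{4}$$
Start it from $\widehat Y_0\sim\widehat q$. Let $\widehat Q$ be the law of $\lim_n\widehat Y_n$, with an arbitrary fixed value when the limit does not exist.

**Theorem 3 (Total variation without a cutoff).** For every $Q$ and every $\Lambda>0$,
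$$\operatorname{TV}(Q,\widehat Q)\le\operatorname{TV}(q_1,\widehat q)+\mathbb P_Q(\mathcal E^Q\ge\Lambda)+\delta\sqrt\Lambda .\tag{5}$$
The same bound holds for the laws of the whole sequences $(Y_{t_n})$ and $(\widehat Y_n)$. If $\widehat q=q_1$, then also
$$\operatorname{KL}(Q\,\|\,\widehat Q)\le\delta^2\,\mathbb E_Q\mathcal E^Q.$$
If $\widehat q=q_1$, $Q\le\bar\kappa P$ and $\mathcal E^P<\infty$ almost surely, then $\operatorname{TV}(Q,\widehat Q)\to0$ as $\delta\to0$.

*Proof idea.* Each step of (4) is a Kalman filter started from the true posterior moments. Its covariance error is driven by $K$, and its mean error is driven by its covariance error. Girsanov's formula converts the mean error into relative entropy.

Under the last set of hypotheses, the limiting output lies exactly on the support of $Q$ with probability tending to one, even when that support has Lebesgue measure zero.

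## 5 Examples

**Example 1 (Singular continuous data).** On the line, $\operatorname{Rect}(P)$ carries exactly the atomic and absolutely continuous parts of $P$. If $P$ is singular continuous, every admissible ratio has $\mathcal E_h=\infty$ almost surely on $\{h'(X)\ne0\}$. This includes singular laws whose support is an interval and whose Hausdorff dimension is one. Smoothness of the ratio, the shape of the support and the dimension therefore do not decide regularity.

**Example 2 (A shared singular block).** Let $P$ be the product of the uniform law on $[0,1]$ and the Cantor law, and let $h$ depend only on $x_1$. The second factor cancels from the offset, as in Example 1 of Yang and Madrid Padilla (2026). Hence $\mathcal E_h<\infty$, although $P$ is not rectifiable. A spanning or genericity condition is needed in Theorem 2.

**Example 3 (Atoms of infinite entropy).** On the line, let
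$$P\propto\delta_0+\sum_{n\ge3}\frac{\delta_{x_n}}{n(\log n)^{3/2}},\qquad x_n=2^{-n^2}.$$
This law is rectifiable, but $J$ is almost surely unbounded on $\{X=0\}$. Appendix F gives the proof. Thus neither the boundedness condition in Theorem 1 nor the trimming in Corollary 1 can be removed.

## 6 Conclusion

Square-integrable regularity of generic score offsets forces the pooled law to be rectifiable. Conversely, rectifiability gives this regularity after removing arbitrarily little mass. The same regularity allows a Gaussian sampler to run to zero noise with controlled total-variation error.

**Limitations.** Our results concern population scores and give no sample-size rates. Finite energy is weaker than uniform smoothness or compositional structure, and does not establish either. Theorem 3 assumes an exact denoiser and Jacobian, and we prove no converse to it. A purely geometric characterization of boundedness along the path remains open.

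## References

- J. Azzam and X. Tolsa. Characterization of $n$-rectifiability in terms of Jones' square function: Part II. *Geom. Funct. Anal.*, 2015.
- J. Azzam, X. Tolsa and T. Toro. Characterization of rectifiable measures in terms of $\alpha$-numbers. *Trans. Amer. Math. Soc.*, 2020.
- F. Bao, C. Li, J. Sun, J. Zhu and B. Zhang. Estimating the optimal covariance with imperfect mean in diffusion probabilistic models. *ICML*, 2022.
- J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.
- V. Chousionis, J. Garnett, T. Le and X. Tolsa. Square functions and uniform rectifiability. *Trans. Amer. Math. Soc.*, 2016.
- H. Chung, J. Kim, M. McCann, M. Klasky and J. C. Ye. Diffusion posterior sampling for general noisy inverse problems. *ICLR*, 2023.
- D. Dąbrowski. Sufficient condition for rectifiability involving Wasserstein distance $W_2$. *J. Geom. Anal.*, 2021.
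- G. David and S. Semmes. *Singular integrals and rectifiable sets in $\mathbb R^n$.* Astérisque 193, 1991.
- V. De Bortoli. Convergence of denoising diffusion models under the manifold hypothesis. *TMLR*, 2022.
- P. Dhariwal and A. Nichol. Diffusion models beat GANs on image synthesis. *NeurIPS*, 2021.
- *Distribution-free regularity bounds for diffusion models.* arXiv:2612.37978, 2026.
- J. R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 1985.
- N. Edelen, A. Naber and D. Valtorta. Quantitative Reifenberg theorem for measures. arXiv:1612.08052, 2016.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
- R. Fefferman, C. Kenig and J. Pipher. The theory of weights and the Dirichlet problem for elliptic equations. *Ann. of Math.*, 1991.
- J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
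- P. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 1990.
- C. Kenig, H. Koch, J. Pipher and T. Toro. A new approach to absolute continuity of elliptic measure, with applications to non-symmetric equations. *Adv. Math.*, 2000.
- G. Li, Y. Wei, Y. Chen and Y. Chi. Towards faster non-asymptotic convergence for diffusion-based generative models. arXiv:2306.09251, 2023.
- P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge, 1995.
- A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.
- Y. Ouyang, L. Xie, H. Zha and G. Cheng. Transfer learning for diffusion models. *NeurIPS*, 2024.
- J. Pidstrigach. Score-based generative models detect manifolds. *NeurIPS*, 2022.
- D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion.* Springer, 1999.
- Y. Song et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
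- J. Stanczuk, G. Batzolis, T. Deveney and C.-B. Schönlieb. Diffusion models encode the intrinsic dimension of data manifolds. *ICML*, 2024.
- D. Suchkov. WEIRDO: Weak residual regularized Doob's $h$-transform diffusion alignment. arXiv:2609.39531, 2026.
- X. Tolsa and T. Toro. Rectifiability via a square function and Preiss' theorem. *Int. Math. Res. Not.*, 2015.
- Y. Wu and S. Verdú. MMSE dimension. *IEEE Trans. Inform. Theory*, 2011.
- C. Xie, J. Blanchet and R. Xu. Sobolev regularized score difference estimation in diffusion models. arXiv:2608.18237, 2026.
- H. Yang and O. H. Madrid Padilla. Two-stage score estimation for group-specific diffusion models. arXiv:2610.20979, 2026.

## Appendix A. Notation and posterior dynamics

We write $\|\cdot\|$ for the operator norm and $\varphi_S$ for the centered Gaussian density with covariance $S$. Stochastic differentials are taken in $u$, and unmarked integrals in $u$ run over $[0,\infty)$. Constants may change between lines.

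Let $\mathcal F_u$ be the augmented filtration generated by the observations at times in $[e^{-u},1]$. The conditional law of $X$ given $\mathcal F_u$ is
$$\mu_u(dx)\propto e^{-|x-Y_t|^2/(2t)}P(dx).$$
It has moments of all orders, even if $P$ does not. Since $Y_t\to X$, the variable $X$ is $\mathcal F_\infty$-measurable. We write $\mathbb P_x$ for the law of the path $x+B$.

We use standard stochastic calculus (Revuz and Yor, 1999). In particular, a continuous local martingale $\mathcal M$ converges on $\{\langle\mathcal M\rangle_\infty<\infty\}$, and on the complement it obeys the strong law $\mathcal M_u=o(\langle\mathcal M\rangle_u)$.

**Lemma 1 (Posterior equations).** For an $(\mathcal F_u)$-Brownian motion $W$,
$$dY=(a-Y)\,du+r\,dW,\qquad da=rJ\,dW,\qquad dJ=K\,dW+(J-J^2)\,du .\tag{6}$$
For any other law with noised densities $q_t$, the process $(q_t/p_t)(Y_t)$ is a local martingale.

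*Proof.* Given $X$ and $Y_1$, the reversed path is a Brownian bridge. It satisfies $dY=(X-Y)du+r\,dW'$ for a Brownian motion $W'$. Projecting the drift on $\mathcal F_u$ gives the first equation.

For smooth $F$, Itô's formula now reads
$$dF(Y_t,t)=t\,\mathcal LF\,du+r\,\nabla F\cdot dW,\qquad \mathcal L=-\partial_t+\tfrac12\operatorname{tr}\nabla^2+s_t\cdot\nabla .$$
The heat equation gives $\mathcal L(q/p)=0$ and $\mathcal Ls=0$, hence $\mathcal LD=0$. Differentiating the last identity and using $t\nabla s=\nabla D-I$ yields $t\mathcal L\nabla D=(I-\nabla D)\nabla D$. ∎

**Lemma 2 (Posterior moments).** Let $M_u=1+r^{-4}\int|x-X|^4\mu_u(dx)$. For every $p>1$,
$$\sup_{n\ge0}\ \mathbb E\sup_{n\le u\le n+1}M_u^p\le C_{p,d}.$$
Consequently, almost surely, $r^\varepsilon M_u\to0$ for every $\varepsilon>0$, and $a_u\to X$.

*Proof.* Put $Y'=Y_{e^{-n}}$. For $u\ge n$,
$$\int|x-X|^4\mu_u(dx)\le8\,\mathbb E[|X-Y'|^4\mid\mathcal F_u]+8|X-Y'|^4 .$$
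Here $X-Y'\sim N(0,e^{-n}I)$, so Doob's inequality proves the bound. Borel–Cantelli gives the first limit, and $|a_u-X|^4\le r^4M_u$ gives the second. ∎

**Lemma 3 (A test for finite quadratic variation).** Let $dU=H\,dW+b\,du$ be a finite-dimensional Itô process. Almost surely, the following implication holds. If $U$ is bounded and
$$-2\langle U,b\rangle\le\tfrac12|H|^2+\gamma(u)$$
for an integrable function $\gamma$, which may depend on the path, then $\int|H|^2du<\infty$.

*Proof.* Put $A_u=\int_0^u|H|^2$. Itô's formula gives
$$|U_u|^2\ge\tfrac12A_u-\int_0^u\gamma+\mathcal M_u,\qquad \langle\mathcal M\rangle_u\le4\sup|U|^2\,A_u .$$
If $A_\infty=\infty$, then $\mathcal M_u=o(A_u)$, which contradicts the boundedness of $U$. ∎

## Appendix B. Proof that finite energy implies rectifiability

We construct first the tangent plane, then the graphs, and finally the density.

### B.1 Convergence to a projection

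Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Through the spectral theorem it defines a smooth map on symmetric matrices.

**Lemma 4 (Limiting plane).** Almost surely on $\{\mathcal E^P<\infty\}$, the process $J$ is bounded and converges to an orthogonal projection. Moreover,
$$\int\operatorname{tr}\big[J(I-J)^2\big]du<\infty,\qquad \int r^{-2}\big|(I-\chi(J))(X-a)\big|^2du<\infty .\tag{7}$$

*Proof.* On this event $\mathcal M=\int K\,dW$ converges. The function $\operatorname{tr}J-\operatorname{tr}\mathcal M$ has derivative at most $\operatorname{tr}J-(\operatorname{tr}J)^2/d$, which is negative when $\operatorname{tr}J>d$. Hence $J\succeq0$ is bounded. By (6), it is also uniformly continuous.

Next,
$$d|I-J|^2=-2\langle I-J,K\,dW\rangle-2\operatorname{tr}\big[J(I-J)^2\big]du+|K|^2du .$$
The martingale term converges, so the first integral in (7) is finite. Its integrand is nonnegative and uniformly continuous, and therefore tends to zero. Thus the eigenvalues of $J$ approach $\{0,1\}$, and $J-\chi(J)\to0$.

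Apply Itô's formula to $\chi(J)$. Since $J-J^2$ commutes with $J$, the first-order drift is $\chi'(J)(J-J^2)$, which eventually vanishes. The second-order drift and the rate of quadratic variation are $O(|K|^2)$. Hence $\chi(J)$ converges. So does $J$, and the limit is a projection.

Finally, $1-\chi(x)\le3|1-x|$ for $x\ge0$. Therefore
$$\mathbb E\Big[r^{-2}|(I-\chi(J))(X-a)|^2\,\Big|\,\mathcal F_u\Big]=\operatorname{tr}\big[J(I-\chi(J))^2\big]\le9\operatorname{tr}\big[J(I-J)^2\big].$$
Stop when the first integral in (7) reaches $m$. The second integral up to that time has expectation at most $9m$. Taking the union over integers $m$ proves its finiteness. ∎

Under $\mathbb P_x$, both the event $\{\mathcal E^P<\infty\}$ and the limit of $J$ depend only on the germ of $B$ at time zero. Blumenthal's zero–one law therefore gives a Borel set $F$ and a Borel field of projections $\Pi(x)$ such that, almost surely,
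$$\{\mathcal E^P<\infty\}=\{X\in F\},\qquad J_u\to\Pi(X)\ \text{ on this event}.$$

Put $\epsilon=1/10$. By compactness of the Grassmannians, finitely many sets
$$F_V=\{x\in F:\|\Pi(x)-\Pi_V\|<\epsilon\}$$
cover $F$. Fix one such subspace $V$, and let $k=\dim V$.

### B.2 Construction of the graphs

**Lemma 5 (Lipschitz graphs).** Up to a $P$-null set, $F_V$ is a countable union of Borel sets, each contained in a Lipschitz graph over $V$.

*Proof.* Call a pair $(u,y)$ *good for $x$* if, with $A=\chi(\nabla D_t(y))$,
$$\|A-\Pi_V\|\le\epsilon,\qquad |(I-A)(x-D_t(y))|\le\epsilon r .$$
Define
$$\beta_n(x)=\int_n^{n+1}\mathbb P_x\big((u,Y_t)\text{ is not good for }x\big)\,du .$$
Lemma 4 and bounded convergence give $\beta_n(x)\to0$ for $P$-almost every $x\in F_V$. It therefore suffices to treat a Borel set $E\subset F_V$ of diameter at most $e^{-(n_0+1)/2}$ on which $\beta_n<1/4$ for all $n\ge n_0$.

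Take distinct $x,x'\in E$. Choose $n\ge n_0$ with
$$e^{-(n+2)/2}<|x-x'|\le e^{-(n+1)/2}.$$
For $u\in[n,n+1]$ we have $|x-x'|\le r\le e|x-x'|$. By Pinsker's inequality, $N(x,tI)$ and $N(x',tI)$ are within $1/2$ in total variation.

Draw $u$ uniformly from $[n,n+1]$ and then $y\sim N(x,tI)$. The probability that $(u,y)$ fails to be good for one of the two points is at most $\beta_n(x)+\beta_n(x')+1/2<1$. Some pair is therefore good for both. For this pair, $|(I-A)(x-x')|\le2\epsilon r$, and so
$$|\Pi_{V^\perp}(x-x')|\le(2e+1)\epsilon\,|x-x'|\le\tfrac23|x-x'| .$$

Thus $E$ is the graph of a Lipschitz map on a subset of $V$, and this map extends to $V$. When $k=0$, the inequality shows that $E$ has at most one point. ∎

### B.3 Absolute continuity on the graphs

Suppose $k\ge1$. Identify $V$ isometrically with $\mathbb R^k$, and let $L:\mathbb R^d\to\mathbb R^k$ be the orthogonal projection.

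**Lemma 6 (Null sets are avoided).** The image of $P|_{F_V}$ under $L$ is absolutely continuous with respect to Lebesgue measure.

*Proof.* All constants in this proof depend only on $d$.

*A Bellman function.* Let $f:\mathbb R^k\to[0,1]$ be continuous with compact support. For $S\succ0$, define
$$g=\varphi_{S/2}*f,\qquad \Phi(\cdot,S)=\varphi_{S/2}*(2g-g^2),\qquad \Psi(\cdot,S)=\varphi_{S/2}*(\nabla g\,\nabla g^{\top}).$$
Then $0\le\Phi\le\min\{1,\,2\varphi_S*f\}$. We have $\partial_S\varphi_{S/2}=\frac14\nabla^2\varphi_{S/2}$ and
$$\nabla^2(2g-g^2)=(2-2g)\nabla^2g-2\nabla g\nabla g^\top .$$
Together these give
$$\partial_S\Phi=\tfrac12\nabla^2\Phi+\tfrac12\Psi .\tag{8}$$

Suppose the eigenvalues of $S/t$ lie in $[1/2,4]$, and put $\sigma^2=t\operatorname{tr}\Psi$. Differentiating the Gaussian kernel and applying Cauchy–Schwarz gives, for bounded $\psi$,
$$t^{j/2}|\nabla^j(\varphi_{S/2}*\psi)|\le C_j\big(\varphi_{S/2}*|\psi|^2\big)^{1/2}.$$
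In particular $\sqrt t\,|\nabla g|\le C$, so $\sigma\le C$. Apply the same inequality to $\nabla\Phi=\varphi_{S/2}*[(2-2g)\nabla g]$ and to $\Psi$. By (8),
$$t|\partial_S\Phi|+t^{3/2}|\nabla\partial_S\Phi|\le C\sigma,\qquad t^2|\partial_S^2\Phi|\le C .\tag{9}$$
The second bound follows by differentiating the kernels twice and using $0\le f\le1$.

*Its drift.* Put $b_u=La_u$, $\Sigma_u=LJ_u^2L^\top$ and $S_u=t\Sigma_u$. By (6),
$$d\langle b\rangle=S\,du,\qquad dS=-S\,du+t\,d\Sigma .$$
Consider times at which $\|J\|\le2$ and $\Sigma\succeq I/2$. At such times the diffusion coefficient of $\Sigma$ is $O(|K|)$, and its drift is $O(|J-J^2|+|K|^2)$.

In Itô's formula for $\Phi(b_u,S_u)$, the drift terms not involving $d\Sigma$ sum to
$$\tfrac12\langle S,\nabla^2\Phi\rangle-\langle S,\partial_S\Phi\rangle=-\tfrac12\langle S,\Psi\rangle\le-\tfrac14\sigma^2 .$$
We bound the remaining terms by (9). The total drift is at most
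$$-\tfrac14\sigma^2+C\sigma\big(|J-J^2|+|K|\big)+C|K|^2\le C_0\,\mathsf c_u,\qquad \mathsf c_u:=|J-J^2|^2+|K|^2 .\tag{10}$$
The constant $C_0$ does not depend on $f$.

*Localization.* Let $\tau_n$ be the first time $u\ge n$ at which
$$\|J_u\|\ge2,\qquad\text{or}\qquad\lambda_{\min}(\Sigma_u)\le\tfrac12,\qquad\text{or}\qquad C_0\int_n^u\mathsf c\ge\tfrac12 .$$
The events $A_n=\{\tau_n=\infty\}$ increase with $n$. On $\{X\in F_V\}$, Lemma 4 gives $\int\mathsf c<\infty$ and $\lim\Sigma_u\succeq0.9I$. Hence $\bigcup_nA_n$ contains this event almost surely.

On $\{\tau_n>n\}$, inequality (10) shows that $\Phi(b_u,S_u)-C_0\int_n^u\mathsf c$, stopped at $\tau_n$, is a bounded supermartingale. On $A_n$,
$$\Phi(b_u,S_u)\to2f(LX)-f(LX)^2\ge f(LX).$$
Since $\Phi\ge0$, it follows that
$$\mathbb E[f(LX)\mathbf 1_{A_n}\mid\mathcal F_n]\le Ce^{kn/2}\|f\|_{L^1}+\tfrac12 .$$

Let $\mathcal N$ be a compact Lebesgue-null set, and let $f$ decrease to $\mathbf 1_{\mathcal N}$. For $m\le n$ we obtain
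$$\mathbb P(\{LX\in\mathcal N\}\cap A_m\mid\mathcal F_n)\le\tfrac12 .$$
As $n\to\infty$, the left side converges almost surely to the indicator of the event. That event must therefore be null. Taking the union over $m$ gives $P(F_V\cap L^{-1}\mathcal N)=0$. Inner regularity extends this to every Borel null set. ∎

The map $L$ sends $\mathcal H^k$-null sets to Lebesgue-null sets, so $P|_{F_V}\ll\mathcal H^k$. This is automatic for $k=0$. The sets in Lemma 5 are therefore pieces of $P$. With Lemma 4, this proves the forward implication of Theorem 1.

## Appendix C. Proof of the converse

We show that finite energy survives a bounded change of measure, and then establish it for one law on each graph. Superscripts indicate the law used to form the posterior.

### C.1 Changing the data law

**Lemma 7 (Change of measure).** Let $Q\le\kappa P$ be probability measures, and generate the path from $Q$. Almost surely on $\{\sup_u|J^P_u|<\infty\}$,
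$$\int|J^Q-J^P|^2du<\infty,\qquad\text{and}\qquad \mathcal E^P<\infty\iff\mathcal E^Q<\infty .$$

*Proof.* Put
$$G=(q_t/p_t)(Y_t),\qquad v=(a^Q-a^P)/r,\qquad \Theta=J^Q-J^P,\qquad H=K^Q-K^P .$$
Let $W$ be the Brownian motion of Lemma 1 for $Q$. The process $1/G$ is a positive local martingale, so it is almost surely bounded. Also,
$$d\log G=v\cdot dW+\tfrac12|v|^2du .$$
Since $G\le\kappa$, the strong law gives $\int|v|^2du<\infty$.

The posteriors satisfy $\mu_u^Q\le(\kappa/G)\mu^P_u$. Taking second moments about $a^P$ yields
$$|v|^2+\operatorname{tr}J^Q\le(\kappa/G)\operatorname{tr}J^P .$$
Thus $v$, $J^Q$ and $\Theta$ are bounded on the event in question.

Along this path, the equations (6) for $P$ hold with $dW+v\,du$ in place of $dW$. Subtracting them from the equations for $Q$ gives
$$dv=\Theta\,dW+(\tfrac12I-J^P)v\,du,$$
$$d\Theta=H\,dW+\big(\Theta-J^Q\Theta-\Theta J^P-K^P[v]\big)du .$$
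Lemma 3, applied to $v$, gives $\int|\Theta|^2du<\infty$.

Suppose one of $K^P$ and $K^Q$ is square-integrable, and call it $K^*$. Since $|K^P|\le|K^*|+|H|$,
$$2|\Theta||K^P||v|\le\tfrac12|H|^2+|K^*|^2+3|\Theta|^2|v|^2 .$$
The other drift terms contribute $O(|\Theta|^2)$. Lemma 3, applied to $\Theta$, gives $\int|H|^2du<\infty$. Both energies are then finite. ∎

### C.2 A reference law on a graph

**Lemma 8 (Energy of a graph).** Let $\phi:\mathbb R^k\to\mathbb R^{d-k}$ be Lipschitz with compact support. Let $R$ be the law of $(\xi,\phi(\xi))$, where $\xi\sim N(0,I_k)$. Then
$$\mathbb E_R\mathcal E^R\le C(d,\operatorname{Lip}\phi)\,\|\nabla\phi\|_{L^2}^2,$$
and $J^R_u\to\Pi_{T_X}$ almost surely.

*Proof.* For $k=0$ or $k=d$, the law is a point mass or a Gaussian, and both claims are immediate. Assume $0<k<d$.

*Interpolation to a plane.* Fix $\xi$, $r\le1$ and the observation $(\xi,\phi(\xi))+rz$. Define
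$$A=\nabla(\varphi_{tI}*\phi)(\xi),\qquad \psi(\eta)=\frac{\phi(\xi+r\eta)-\phi(\xi)}r-A\eta .$$
For $\theta\in[0,1]$, put
$$\gamma_\theta(\eta)=(\eta,A\eta+\theta\psi(\eta)),\qquad U_\theta(\eta)=\tfrac12|\gamma_\theta(\eta)-z|^2+\tfrac12|\xi+r\eta|^2 .$$
Let $\nu_\theta$ be the probability density proportional to $e^{-U_\theta}$. Let $K(\theta)$ be the third central moment of $\gamma_\theta$ under $\nu_\theta$. Then $K(1)=K^R$. Also $K(0)=0$, because $\nu_0$ is Gaussian and $\gamma_0$ is linear.

*Tail bounds.* Put $\rho=1+|z|+|\xi|$. The maps $\gamma_\theta$ are uniformly Lipschitz, vanish at zero, and satisfy $|\gamma_\theta(\eta)|\ge|\eta|$. Since $U_\theta(0)\le\rho^2/2$,
$$U_\theta(\eta)-\min U_\theta\ge|\eta|^2/4\qquad\text{for }|\eta|\ge4\rho .$$
The function $U_\theta$ is $C\rho$-Lipschitz on the ball of radius $5\rho$. Integrating near its minimizer gives $\int e^{-(U_\theta-\min U_\theta)}\ge c\rho^{-k}$. Hence, for every $m$,
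$$\nu_\theta(\eta)\le C_m\,\rho^{k+m}(1+|\eta|)^{-m}.\tag{11}$$

For a monomial $F$ of degree at most three,
$$\frac d{d\theta}\mathbb E_{\nu_\theta}F(\gamma_\theta)=\mathbb E_{\nu_\theta}\big[\nabla F(\gamma_\theta)\cdot\partial_\theta\gamma_\theta\big]-\operatorname{Cov}_{\nu_\theta}\big(F(\gamma_\theta),\partial_\theta U_\theta\big).$$
Here $|\partial_\theta\gamma_\theta|=|\psi|$ and $|\partial_\theta U_\theta|\le C(\rho+|\eta|)|\psi|$. The tensor $K(\theta)$ is a polynomial in these moments. Integrating in $\theta$, and using (11) and Cauchy–Schwarz, we obtain
$$|K^R|^2\le C\rho^C\int|\psi(\eta)|^2(1+|\eta|)^{-k-5}d\eta .\tag{12}$$

*Summation over scales.* Gaussian averaging in $z$ and $\xi$ absorbs the factor $\rho^C$, and leaves at most a constant times Lebesgue measure in $\xi$. As a function of $\xi$, the remainder $\psi(\eta)$ has Fourier transform
$$r^{-1}\big(e^{ir\eta\cdot\omega}-1-ir\eta\cdot\omega\,e^{-r^2|\omega|^2/2}\big)\widehat\phi(\omega).$$
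The bracket has modulus at most $C(1+|\eta|)^2\min\{r^2|\omega|^2,1\}$. Moreover,
$$\int_0^\infty r^{-2}\min\{r^4|\omega|^4,1\}\,\frac{dr}r=|\omega|^2 .$$
Plancherel's theorem therefore gives
$$\int_0^1\!\!\int|\psi(\eta)|^2\,d\xi\,\frac{dr}r\le C(1+|\eta|)^4\|\nabla\phi\|^2_{L^2}.$$
Since $|du|=2\,dr/r$, inserting this in (12) proves the energy bound.

*The limit.* Suppose $\phi$ is differentiable at $\xi$, and fix $z$. As $r\to0$, the map $\gamma_1$ converges pointwise to a linear parametrization of $T_X$. By dominated convergence, its covariance under $\nu_1$ tends to $\Pi_{T_X}$. Thus $J^R_u\to\Pi_{T_X}$ in probability. By Lemma 4, the convergence is almost sure. ∎

### C.3 Completion of the proofs

*Proof of Theorem 1.* Appendix B proves the forward implication. For the converse, cover $\operatorname{Rect}(P)$, up to a null set, by countably many bounded pieces $E$ of positive mass on which the density is bounded.

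Fix such a piece. Rotate coordinates, and multiply its graph map by a cutoff that equals one over $E$. Lemma 8 then supplies a law $R$ such that $Q=P(\cdot\mid E)$ satisfies both $Q\le CR$ and $Q\le CP$.

The path law under $Q$ is absolutely continuous with respect to the path law under $R$. Along $Q$-paths we therefore have $\mathcal E^R<\infty$ and $J^R\to\Pi_{T_X}$. Lemma 7 for the pair $Q\le CR$ gives $\mathcal E^Q<\infty$. Lemma 7 for the pair $Q\le CP$ then gives $\mathcal E^P<\infty$ whenever $J^P$ is bounded.

On this event, $J^P$ converges by Lemma 4, and $J^P-J^R$ is square-integrable by Lemma 7. The limit is therefore $\Pi_{T_X}$. ∎

*Proof of Proposition 2.* We may take $O$ bounded, with $P(O)>0$. As in the preceding proof, $Q=P(\cdot\mid O)$ has finite energy, so $J^Q$ is bounded.

Almost every $X\in O$ lies in the support of $P$. Choose $\rho>0$ with $B(X,8\rho)\subset O$. For small $t$ we have $|Y_t-X|\le\rho$. The normalizing integral of $\mu_u^P$ is then at least $P(B(X,\rho))e^{-2\rho^2/t}$, while $|x-Y_t|\ge7\rho$ outside $O$. Hence $\int_{O^c}(1+|x|^2)\,d\mu^P_u=O(e^{-c/t})$ for some $c>0$, and
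$$\operatorname{tr}J^P\le t^{-1}\int|x-a^Q|^2\,d\mu^P_u\le\operatorname{tr}J^Q+o(1).$$
Theorem 1 now applies. ∎

*Proof of Corollary 1.* Suppose $P$ is rectifiable. By inner regularity, there are finitely many disjoint compact pieces with bounded densities and total mass above $1-\varepsilon$. Let $E$ be their union. The pieces are a positive distance apart, so Proposition 2 applies to $P(\cdot\mid E)$ near each of them.

Conversely, if $P(\cdot\mid E)$ has finite energy, it is rectifiable by Theorem 1. Thus $P(\operatorname{Rect}(P))>1-\varepsilon$ for every $\varepsilon$. ∎

## Appendix D. Proofs for score offsets

*Proof of Proposition 1.* Let $G(y,t)=\mathbb E[h(X)\mid Y_t=y]$, which is bounded above and away from zero. At $(Y_t,t)$,
$$\nabla G=t^{-1}\!\int(h-G)(x-a)\,d\mu_u,\qquad \nabla^2G=t^{-2}\!\int(h-G)(x-a)(x-a)^\top d\mu_u .$$
Substitute
$$h(x)=h(X)+\nabla h(X)\cdot(x-X)+O(|x-X|^{1+\alpha}).$$
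Posterior absolute moments of $(x-X)/r$ and $(x-a)/r$ of order at most four are $O(M_u)$. In particular $|J|+|K|\le CM_u$. Since $\Delta^h=\nabla G/G$ and $\nabla\Delta^h=\nabla^2G/G-\Delta^h(\Delta^h)^\top$, we obtain
$$\Delta^h_t(Y_t)=\frac{J_u\nabla h(X)}G+O(r^\alpha M_u),\qquad \nabla\Delta_t^h(Y_t)=\frac{K_u[\nabla h(X)]}{rG}+O(r^{\alpha-1}M_u^2).\tag{13}$$

Lemma 2 gives the two moment bounds. It also shows that the first remainder tends to zero almost surely, which proves (2). The second remainder is almost surely square-integrable in $t$, because $\mathbb E\int_0^1t^{\alpha-1}M_u^4\,dt<\infty$. This proves (1). ∎

*Proof of Theorem 2.* By Lemma 2, $G\to h(X)$. Part (a) now follows from (1), (13) and Theorem 1.

For each path, define the linear subspaces
$$\mathcal S_1=\Big\{w:\int|K_u[w]|^2du<\infty\Big\},\qquad \mathcal S_2=\Big\{w:\sup_u|J_uw|<\infty\Big\}.$$
Then $\mathcal S_1=\mathbb R^d$ exactly when $\mathcal E^P<\infty$, and $\mathcal S_2=\mathbb R^d$ exactly when $J$ is bounded. Part (b) follows from Proposition 1 and Theorem 1.

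For part (c), the map $b\mapsto\nabla\log h_b(X)$ is an affine bijection. For a fixed path and almost every $b$, this vector lies in $\mathcal S_i$ only if $\mathcal S_i=\mathbb R^d$. By Fubini's theorem, the same holds almost surely for almost every fixed $b$. We conclude as in part (b). ∎

## Appendix E. Proof of the sampling bound

*Proof of Theorem 3.* All posterior quantities in this proof refer to $Q$. Put $u_n=n\delta$.

*Continuous interpolation.* Given $X$ and $Y_{t_n}=y$, the Brownian bridge formula gives
$$Y_{t_{n+1}}\sim N\big(cy+(1-c)X,\ t_nc(1-c)I\big).$$
Thus (4) is the exact transition when the posterior at time $u_n$ is replaced by $N(a_{u_n},t_nJ_{u_n})$. Interpolate the sampler by this bridge. On $[u_n,u_{n+1})$ its Kalman–Bucy equations are
$$dY=(\widehat a-Y)\,du+r\,d\widehat W,\qquad d\widehat a=r\widehat J\,d\widehat W,\qquad d\widehat J=(\widehat J-\widehat J^2)\,du,$$
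with $\widehat a=a$ and $\widehat J=J$ at $u_n$. In particular $\widehat J\succeq0$. These equations define $\widehat a$ and $\widehat J$ as functionals of the observed path.

*Filter error.* Evaluate these functionals along the true path. Put $w=(a-\widehat a)/r$ and $\Theta=J-\widehat J$. Both vanish at $u_n$, and $d\widehat W=dW+w\,du$. By (6),
$$dw=\Theta\,dW+(\tfrac12I-\widehat J)w\,du,\qquad d\Theta=K\,dW+(\Theta-J\Theta-\Theta\widehat J)\,du .$$
Because $J,\widehat J\succeq0$, the drift of $|w|^2$ is at most $|w|^2+|\Theta|^2$. For the same reason, the drift of $|\Theta|^2$ is at most $2|\Theta|^2+|K|^2$.

Let $\tau$ be the first time that $\int_0^u|K|^2$ reaches $\Lambda$, and put
$$\epsilon_n=\mathbb E\int_{u_n}^{u_{n+1}}|K|^2\mathbf 1_{u<\tau}\,du .$$
Write $x=u-u_n\in[0,\delta)$. Apply Itô's formula to $e^{-2x}|\Theta|^2$ and $e^{-x}|w|^2$, stop at $\tau$, and use localization and Fatou's lemma. This gives
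$$\mathbb E\big[|\Theta_u|^2\mathbf 1_{u<\tau}\big]\le e^{2x}\epsilon_n,\qquad \mathbb E\big[|w_u|^2\mathbf 1_{u<\tau}\big]\le e^x(e^x-1)\epsilon_n .$$
Integrate and sum over $n$. Since $e^\delta-1\le2\delta$,
$$\tfrac12\,\mathbb E\int_0^\tau|w|^2du\le\tfrac14(e^\delta-1)^2\,\mathbb E\min\{\mathcal E^Q,\Lambda\}\le\delta^2\,\mathbb E\min\{\mathcal E^Q,\Lambda\}.\tag{14}$$

*Comparison of laws.* First suppose $\widehat q=q_1$. Both processes are nonexplosive, and their drifts are bounded along each continuous path on a finite horizon. By Girsanov's formula, (14) bounds the relative entropy of their laws on $\mathcal F_{\tau\wedge U}$ for every finite $U$.

Let $A$ be an event determined by time $U$. Then $A\cap\{\tau>U\}\in\mathcal F_{\tau\wedge U}$, so Pinsker's inequality gives
$$\mathbb P_Q(A)\le\mathbb P_Q(\tau<\infty)+\widehat{\mathbb P}(A)+\delta\sqrt\Lambda .$$
Such events form an algebra that generates the path $\sigma$-field, so the bound extends to all events. Changing the initial law adds at most $\operatorname{TV}(q_1,\widehat q)$. Since $Y_{t_n}\to X$, this proves (5) and the bound for sequences.

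For the entropy bound, take $\tau=\infty$ in (14), let $U\to\infty$, and apply data processing.

Finally, suppose $Q\le\bar\kappa P$ and $\mathcal E^P<\infty$ almost surely. Lemmas 4 and 7 give $\mathcal E^Q<\infty$ almost surely under $Q$. Taking $\Lambda=1/\delta$ in (5) completes the proof. ∎

## Appendix F. A rectifiable law with an unbounded denoiser Jacobian

We verify Example 3. Given $X=0$, the process $\theta_\lambda=\lambda B_{1/\lambda}$ is a Brownian motion in $\lambda=1/t$. The posterior odds of $x_n$ against $0$ are
$$O_n(\lambda)=\frac{\exp(x_n\theta_\lambda-x_n^2\lambda/2)}{n(\log n)^{3/2}} .$$

Put $b_n=\log(n\log n)$ and $\lambda_n=4b_n/x_n^2$. For large $n$, let $A_n$ be the event that
$$x_n(\theta_\lambda-\theta_{\lambda_{n-1}})-\tfrac12x_n^2(\lambda-\lambda_{n-1})\ge b_n\quad\text{for some }\lambda\in[\lambda_n/4,\lambda_n].$$
These events depend on disjoint increments, so they are independent.

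A Brownian motion with drift $-1/2$ reaches level $b$ with probability $e^{-b}$. Conditioned on reaching it, the motion has drift $+1/2$ up to the hitting time, which is therefore $(2+o_{\mathbb P}(1))b$. Since $x_n^2\lambda_{n-1}$ decays geometrically, $\mathbb P(A_n)\sim1/(n\log n)$. By Borel–Cantelli, infinitely many $A_n$ occur, and $x_n\theta_{\lambda_{n-1}}\to0$.

The posterior mass $m(\lambda)$ of the atom at zero tends to one by martingale convergence. At a time that realizes $A_n$,
$$J\ge\lambda x_n^2\,m(\lambda)^2\,O_n(\lambda)\ge(1-o(1))\,b_n(\log n)^{-1/2}\longrightarrow\infty .$$
Hence $J$ is almost surely unbounded on $\{X=0\}$. ∎
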